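\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\set}[1]{\lceil #1\rfloor}

\title{Explicit Vector Linear Network Codes, Index Codes and Ideal
Secret Sharing from Representable Discrete Polymatroids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A representation of a discrete polymatroid is turned into a code by choosing
vectors in general position inside its subspaces. Exponentially many
determinants must then be non-zero, which is usually ensured by a random
choice. We give a choice which is deterministic, efficient and exact, for
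vector linear codes. For a finite field $\F_q$ of characteristic $p$ and
integers $s,m,\beta$, we construct square matrices indexed by $\beta$-bit
strings, such that substituting any $m$ of them in any linear matrix over
$\F_q$ of size at most $s\times s$ attains its noncommutative rank. Their order
is polynomial in $s,m,\beta$, and each is computed in time polynomial in these
parameters, $p$ and $\log q$. Over algebraically closed fields, a variant gives
a hitting set of polynomial size for noncommutative rank.

Next, we apply these matrices to coding. From a given representation of a
discrete polymatroid over $\F_q$, we obtain exact multi-linear representations
of its associated matroids, ideal secret sharing schemes for their ports, and a
perfect linear solution of the index coding problem of Muralidharan and Rajan.
We also obtain one assignment of local encoding matrices, depending only on
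edge identifiers and a bound on the number of edges, which meets the max-flow
bound for every set of edges in every acyclic network within that bound. For a
fixed characteristic, all these constructions take deterministic polynomial
time. The codes have polynomial vector dimension; the scalar case is not
resolved here.
\end{abstract}

\section{Background and Related Work}
Many linear codes are shown to exist by one argument. Each requirement on the
code says that a polynomial in its coefficients is non-zero, and over a large
field all the requirements can be met together. Multicast network codes are
obtained in this way \cite{Li,KoMe}, and a random choice succeeds with high
probability \cite{Ho}. The deterministic algorithms of \cite{Ja,HaKaMu} need to
know the network, and their running time grows with the number of sinks and
failure patterns. The deterministic distributed codes of \cite{HoJa} need no
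knowledge of the network, but have high complexity in general.

Muralidharan and Rajan \cite{MuRa} characterized linear fractional network
codes and linear index codes by representable discrete polymatroids. They also
attached an index coding problem to every discrete polymatroid $\D$. In
\cite[Theorem 5]{MuRa}, they showed that a representation of $\D$ yields a
perfect linear solution over an extension field with more than $N(\D)$
elements, where $N(\D)$ can be exponential in the size of the representation.
Their proof is the argument above. It does not give an efficient deterministic
way of finding the code.

The same step occurs in secret sharing. Farr\`as, Mart\'i-Farr\'e and Padr\'o
\cite{FaMaPa} showed that a representable discrete polymatroid yields ideal
schemes for a family of multipartite access structures, and raised the problem
of constructing the schemes efficiently. Constructions are known for particular
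families; see \cite{ChTaLi}. The general problem includes that of representing
transversal matroids.

Recently, Chatterjee, Ghosh, Gurjar, Raj and Thierauf \cite{CGGRT} used the
polynomial method behind subspace designs \cite{GuKo} to place bipartite
matching and noncommutative rank in NC. Koana and Kumabe \cite{KoKu} gave
deterministic polynomial time \emph{almost} multi-linear representations of
transversal matroids and gammoids. In these, the normalized ranks are correct
up to an error $\delta>0$, and the time is polynomial in $1/\delta$. A perfect
index code or an ideal secret sharing scheme requires $\delta=0$. In this paper
we obtain exact representations, for the matroids of all represented discrete
polymatroids.

The paper is organized as follows. Section II reviews discrete polymatroids and
noncommutative rank, and Section III describes the coding problems. Section IV
states the main theorem, whose proof is in the Appendix. Section V applies it
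to matroids, secret sharing and index coding, and Section VI to network coding.

Our contributions are the following. Over $\F_q$, ``polynomial time'' allows a
polynomial dependence on $\log q$ and on the characteristic $p$.
\begin{itemize}
\item We construct in polynomial time one family of matrices which exactly
attains the noncommutative rank of all linear matrices over $\F_q$ of bounded
size and number of variables (Theorem \ref{main}). Over algebraically closed
fields we obtain a list of tuples of polynomial length, one of which attains
it (Theorem \ref{list}). This gives a deterministic black-box test for
noncommutative singularity, as asked for in \cite{GGOW}.
\item From a representation of a discrete polymatroid, we compute exact
multi-linear representations of its matroids (Theorem \ref{rep}), ideal vector
linear secret sharing schemes (Corollary \ref{sss}) and perfect vector linear
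index codes over the original field (Theorem \ref{index}). Over $\F_2$,
polynomial growth of the dimension in Theorem \ref{rep} is necessary
(Theorem \ref{lower}).
\item We give a deterministic vector linear network code which is chosen
without knowing the topology and meets all max-flow bounds at once, in every
acyclic network with a bounded number of edges (Theorem \ref{net}).
\end{itemize}

The relation to the closest earlier work is as follows.
\begin{itemize}
\item The first step of our proof is an approximate rank estimate
(Lemma \ref{approx}). It uses the folded Wronskian of \cite{GuKo}, and the idea
of applying the polynomial method to such rank problems is that of
\cite{CGGRT,KoKu}. We give a full proof of the version we need and claim no
novelty for the method.
\item The second step removes the error. Rounding a rank up to a multiple of
the block size inside a division algebra is an idea of Ivanyos, Qiao and
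Subrahmanyam \cite{IQS}, whose algorithm treats one given linear matrix.
Hitting sets inside division algebras appear in \cite{ACM}. We deform a fixed
tuple into a division algebra without looking at the linear matrix, so that one
rounding serves all instances.
\item A single explicit hitting point for division-free noncommutative formulas
in characteristic zero is given in \cite{OAI}. It certifies that a polynomial
is non-zero, whereas the codes here need the exact ranks of matrices.
\end{itemize}

\textbf{\textit{Notations:}} We write $\set{r}=\{1,\dots,r\}$. For
$u\in\mathbb{Z}_{\ge0}^r$ and $X\subseteq\set{r}$, we put
$|u(X)|=\sum_{i\in X}u_i$ and $|u|=|u(\set{r})|$. Unit vectors are denoted by
$\epsilon_i$, the Kronecker product by $\otimes$, and the identity matrix of
order $t$ by $I_t$. The field $\F_q$ is given by an irreducible polynomial over
$\F_p$.

\section{Discrete Polymatroids and Noncommutative Rank}
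\subsection{Discrete Polymatroids and their Matroids}
Let $\rho:2^{\set{r}}\to\mathbb{Z}_{\ge0}$ be monotone and submodular, with
$\rho(\emptyset)=0$. The discrete polymatroid with rank function $\rho$ is
\[
\D=\{u\in\mathbb{Z}_{\ge0}^r:\ |u(X)|\le\rho(X)\ \ \forall X\subseteq\set{r}\}.
\]
Its maximal vectors are its basis vectors. They all have sum
$k=\rho(\set{r})$, the rank of $\D$. A minimal excluded vector is a minimal
vector among the $u\notin\D$ with $u_i\le\rho(\{i\})$ for all $i$
\cite{MuRa}. The discrete polymatroid with rank function $n\rho$ is $n\D$. A
representation of $\D$ over $\F_q$ is a list of subspaces
$V_1,\dots,V_r\subseteq\F_q^k$ with $\dim\sum_{i\in X}V_i=\rho(X)$ for all $X$.

\begin{definition}
Let $J$ be a finite set and $\pi:J\to\set{r}$ a map. The \emph{count vector} of
$I\subseteq J$ has components $|I\cap\pi^{-1}(i)|$. The matroid $\M(\D,\pi)$ on
$J$ has as independent sets those whose count vector belongs to $\D$.
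\end{definition}

It is standard that this is a matroid, with rank function
\begin{equation}\label{ups}
\Upsilon(I)=\min_{X\subseteq\set{r}}\big(\rho(X)+|I\setminus\pi^{-1}(X)|\big);
\end{equation}
see \cite{Ox,FaMaPa}. It describes points $e\in J$ placed in general position
in the subspaces $V_{\pi(e)}$. If every $V_i$ is spanned by unit vectors, it is
a transversal matroid, and all transversal matroids arise in this way.

A multi-linear representation of dimension $t$ of a matroid is a list of
matrices $G_e$, $e\in J$, each with $t$ columns, such that
$\rk[G_e]_{e\in I}=t\Upsilon(I)$ for every $I\subseteq J$.

\subsection{Noncommutative Rank}
Let $\mathbf A=(A_i)$ be a finite list of $s_1\times s_2$ matrices over a field
$K$. For a subspace $U\subseteq K^{s_2}$, put $\mathbf AU=\sum_iA_iU$ and
$\delta(U)=\dim U-\dim\mathbf AU$.

\begin{definition}
The noncommutative rank of $\mathbf A$ is
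$\nu(\mathbf A)=s_2-\max_U\delta(U)$.
\end{definition}

This number equals the rank of the linear matrix $\sum_iA_ix_i$ over the free
skew field \cite{FoRe}, but only the formula above will be used. It depends
only on the linear span of the $A_i$. The next lemma collects three known
facts.

\begin{lemma}\label{basic}
\begin{enumerate}
\item For all $n\times n$ matrices $B_i$ over $K$, we have
$\rk\sum_iA_i\otimes B_i\le n\,\nu(\mathbf A)$.
\item If $K$ is finite, $\nu(\mathbf A)$ is unchanged by passing to a finite
extension of $K$.
\item There is a subspace $W$ of dimension $\nu(\mathbf A)$ such that
$\dim\mathbf AU\ge\dim U$ for all $U\subseteq W$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) The matrix maps $U\otimes K^n$ into $\mathbf AU\otimes K^n$, so its nullity
is at least $n\delta(U)$.

For the other parts, note that $\mathbf A(U+U')=\mathbf AU+\mathbf AU'$ and
$\mathbf A(U\cap U')\subseteq\mathbf AU\cap\mathbf AU'$. Hence
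$\delta(U+U')+\delta(U\cap U')\ge\delta(U)+\delta(U')$. The maximizers of
$\delta$ are therefore closed under intersection, and there is a least
maximizer $U_0$.

2) Over the extension, the Galois group preserves $U_0$ and so fixes its
reduced echelon basis. Thus $U_0$ has a basis over $K$. Extending scalars does
not change $\delta$ on subspaces defined over $K$, so the two maxima agree.

3) If $\delta(U_0)>0$, choose a hyperplane not containing $U_0$. It contains no
maximizer, so the maximum of $\delta$ on its subspaces is smaller. After at
most $\delta(U_0)$ such steps the maximum is zero, and the dimension is still
at least $\nu(\mathbf A)$. Take $W$ inside the resulting space.
\end{IEEEproof}

\section{Network Coding and Index Coding: Preliminaries}
\subsection{Network Coding}
A network is an acyclic directed graph with edge set $\mathcal E$ and a set
$\mathcal S\subseteq\mathcal E$ of input edges. We write $d\to e$ if the edge
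$d$ ends at the vertex where $e$ starts. No edge precedes an input edge. In a
vector linear code of dimension $n$, each input edge $e$ carries a message
$x_e\in\F_q^n$, and every other edge carries
\begin{equation}\label{local}
x_e=\sum_{d\to e}B_{d,e}\,x_d .
\end{equation}
The $n\times n$ matrices $B_{d,e}$ are the local encoding matrices. The
\emph{rank of $Y\subseteq\mathcal E$} is the rank of the linear map from the
messages to $(x_e)_{e\in Y}$.

Let $\mu(Y)$ be the largest number of edge-disjoint paths whose first edge is
in $\mathcal S$ and whose last edge is in $Y$. By Menger's theorem, some
$\mu(Y)$ edges meet all such paths. The vectors on these edges determine those
on $Y$, so the rank of $Y$ is at most $n\mu(Y)$. This is the max-flow bound.

\subsection{Index Coding}
In an index coding problem, a receiver $(x,H)$ demands the message $x$ and
knows the set of messages $H$. A code of dimension $n$ and length $c$ has
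messages in $\F_q^n$ and broadcasts $c$ symbols. The ratio $c/n$ is at least
the largest number of receivers with a common $H$, and the code is
\emph{perfect} if equality holds \cite{RoSpGe}.

For $\D$ of rank $k$, the problem $\mathcal I_{\D}$ of \cite{MuRa} has messages
$x_1,\dots,x_k$ and $y_i^j$, where $i\in\set{r}$ and $j\in\set{\rho(\{i\})}$.
The count vector of a set of $y$-messages records how many have each lower
index. There are three sets of receivers:
\begin{itemize}
\item $R_1$ consists of all $(x_h,H)$, where $H$ is a set of $y$-messages whose
count vector is a basis vector.
\item $R_2$ consists of all $(y,H\setminus\{y\})$, where $y\in H$ and $H$ is a
set of $y$-messages whose count vector is a minimal excluded vector.
\item $R_3$ consists of all $(y_i^j,\{x_1,\dots,x_k\})$.
\end{itemize}
Because of $R_3$, a code with $c/n=\sum_i\rho(\{i\})$ is perfect. The number of
receivers can be exponential in the number of messages.

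\section{Matrices which Attain the Noncommutative Rank}
The following theorem is the main result. It provides matrices for which the
bound in Lemma \ref{basic} holds with equality for all lists of a given size.

\begin{theorem}\label{main}
Let $\F_q$ have characteristic $p$, and let $s,m,\beta$ be positive integers.
There are an integer
\[
t=O\big(m^3s^7(\beta+\log(ms))\big)
\]
and $t\times t$ matrices $T(\iota)$ over $\F_q$, indexed by
$\iota\in\{0,1\}^\beta$, with the following properties.
\begin{enumerate}
\item Given $\iota$, the matrix $T(\iota)$ is computed deterministically in
time polynomial in $s,m,\beta,p$ and $\log q$.
\item Let $h\le m$, let $\iota_1,\dots,\iota_h$ be distinct, and let
$\mathbf A=(A_0,\dots,A_h)$ be matrices over $\F_q$ of a common size, with at
most $s$ rows and $s$ columns. Then
\[
\rk\Big(A_0\otimes I_t+\sum_{j=1}^hA_j\otimes T(\iota_j)\Big)=t\,\nu(\mathbf A).
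\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

By Lemma \ref{basic}, no other substitution of matrices of any order $n$ gives
a larger value of $\rk/n$, even if it is chosen with knowledge of $\mathbf A$.

A single tuple cannot have this property over an algebraically closed field:
take $A_1=1$ and let $-A_0$ be an eigenvalue of $T(\iota_1)$. A short list of
tuples does suffice.

\begin{theorem}\label{list}
Let $s,M,N$ be positive integers with $N>2(M+1)s^2$. Let $K$ be a field which
contains an element $\gamma$ of multiplicative order at least $(M+1)N$, a
primitive $N$-th root of unity $\zeta$, and a set $\Theta$ of $sN^2$ elements.
From these data, polynomially many field operations produce $s^2N^4$ tuples
$(B_1,\dots,B_M)$ of $N\times N$ matrices with the following property. For
every list $\mathbf A=(A_1,\dots,A_M)$ over $K$ with at most $s$ rows and
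columns, one of the tuples satisfies
$\rk\sum_iA_i\otimes B_i=N\nu(\mathbf A)$.
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

The hypotheses hold in every algebraically closed field, for some
$N\le2(M+1)s^2+2$. Over $\mathbb C$ one can take $\gamma=2$ and
$\Theta=\set{sN^2}$.

\section{Codes from Representable Discrete Polymatroids}
\subsection{Multi-linear Representations}
Let $V_1,\dots,V_r\subseteq\F_q^k$ represent $\D$. Let $v_{i,1},\dots,v_{i,k}$
span $V_i$, with zero vectors allowed. Suppose that the elements of $J$ are
distinct strings of $\beta$ bits. Apply Theorem \ref{main} with $s=k$, $m=k^2$
and strings of $\beta+\lceil\log_2k\rceil$ bits, to get matrices $T(e,l)$ for
$e\in J$ and $l\in\set{k}$. Define the $kt\times t$ matrices
\begin{equation}\label{G}
G_e=\sum_{l=1}^kv_{\pi(e),l}\otimes T(e,l).
\end{equation}

\begin{theorem}\label{rep}
The matrices \eqref{G} form a multi-linear representation of $\M(\D,\pi)$ over
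$\F_q$, of dimension $t=O(k^{13}(\beta+\log k))$. Each $G_e$ is computed
deterministically from $e$ and the spanning vectors of $V_{\pi(e)}$ alone, in
time polynomial in $k,\beta,p$ and $\log q$.
\end{theorem}
\begin{IEEEproof}
Fix $I\subseteq J$. The columns of $G_e$ lie in $V_{\pi(e)}\otimes\F_q^t$. For
any $X\subseteq\set{r}$, the matrices $G_e$ with $\pi(e)\in X$ therefore have
joint rank at most $t\rho(X)$, and each other $G_e$ adds at most $t$. By
\eqref{ups}, $\rk[G_e]_{e\in I}\le t\Upsilon(I)$.

For the reverse inequality, we may replace $I$ by a maximal independent subset.
Then $|I|=\Upsilon(I)\le k$. For $e\in I$ and $l\in\set{k}$, let $A_{e,l}$ be
the $k\times|I|$ matrix $v_{\pi(e),l}\,\epsilon_e^{\mathsf T}$. There are at
most $k^2$ of these, and
\[
[G_e]_{e\in I}=\sum_{e,l}A_{e,l}\otimes T(e,l).
\]
Let $U\subseteq\F_q^I$ be a subspace, and let $I'$ be the set of coordinates
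which do not vanish identically on $U$. Then
$\mathbf AU=\sum_{e\in I'}V_{\pi(e)}$. Since $I'$ is independent,
\[
\dim\mathbf AU=\rho(\pi(I'))\ge|I'|\ge\dim U.
\]
Hence $\nu(\mathbf A)=|I|$, and Theorem \ref{main} with $A_0=0$ gives rank
$t|I|$.
\end{IEEEproof}

The dimension does not depend on $r$, and it grows only logarithmically with
$|J|$. Duals and minors of multi-linear representations are computed by linear
algebra. Theorem \ref{rep} therefore also gives exact representations of
gammoids, which are restrictions of duals of transversal matroids \cite{Ox}.

The next result, obtained by a standard counting argument, shows that the
dimension cannot be subpolynomial in $k$ over $\F_2$.

\begin{theorem}\label{lower}
Let $k$ be even. Suppose that for every $\D$ of rank $k+1$ on $\set{3k}$ which
is representable over $\F_2$, the matroid $\M(\D,\mathrm{id})$ has a
multi-linear representation of dimension $t$ over $\F_q$. Then
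\[
t^2\log_2q\ge\frac{k^2}{12(k+1)}.
\]
\end{theorem}
\begin{IEEEproof}
Let $z,a_1,\dots,a_k$ be a basis of $\F_2^{k+1}$. For $\xi\in\F_2^k$, let
$\varphi_\xi$ be the functional with $\varphi_\xi(z)=1$ and
$\varphi_\xi(a_j)=\xi_j$. Its kernel has the basis $a_j+\xi_jz$,
$j\in\set{k}$. Choose subspaces $L_1,\dots,L_k\subseteq\F_2^k$ of dimension
$k/2$. Let $\D$ be represented by the $2k$ lines spanned by the vectors $a_j$
and $a_j+z$, together with the $k$ spaces
$W_i=\bigcap_{\eta\in L_i}\ker\varphi_\eta$.

In $\M(\D,\mathrm{id})$, the element of $W_i$ is dependent on the $k$ elements
$a_j+\xi_jz$ exactly when $W_i\subseteq\ker\varphi_\xi$. This means that
$\varphi_\xi$ is a sum of functionals $\varphi_\eta$ with $\eta\in L_i$, which
holds exactly when $\xi\in L_i$. So the matroid determines $L_1,\dots,L_k$, and
we obtain at least $2^{k^3/4}$ distinct matroids. Each has a representing
matrix of size $(k+1)t\times3kt$. Thus $q^{3k(k+1)t^2}\ge2^{k^3/4}$.
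\end{IEEEproof}

\subsection{Ideal Secret Sharing}
Fix $e_0\in J$ with $\Upsilon(\{e_0\})=1$. The port of $\M(\D,\pi)$ at $e_0$ is
the access structure on $J\setminus\{e_0\}$ in which $I$ is qualified if
$\Upsilon(I\cup\{e_0\})=\Upsilon(I)$. A scheme is ideal if qualified sets
recover the secret, other sets learn nothing about it, and no share is larger
than the secret.

\begin{corollary}\label{sss}
Given a representation over $\F_q$ of a discrete polymatroid $\D$ of rank $k$,
every port of $\M(\D,\pi)$ has an ideal linear scheme with the secret and
shares in $\F_q^t$, where $t=O(k^{13}\log(2k|J|))$. The linear map giving each
share is computed deterministically in time polynomial in $k,\log|J|,p$ and
$\log q$.
\end{corollary}
\begin{IEEEproof}
Number the elements of $J$ in binary. The dealer chooses a row vector
$x\in\F_q^{kt}$ uniformly among those for which $xG_{e_0}$ equals the secret,
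and gives $xG_e$ to participant $e$. If $I$ is qualified, Theorem \ref{rep}
shows that the columns of $G_{e_0}$ lie in the span of $[G_e]_{e\in I}$, so the
secret is recovered. Otherwise $G_{e_0}$ raises the rank by exactly $t$. The
two column spaces then meet in zero, and the distribution of the shares of $I$
does not depend on the secret.
\end{IEEEproof}

For example, the ideal hierarchical access structures are ports of this kind,
with each $V_i$ spanned by unit vectors \cite{FaPa}. Given that description,
Corollary \ref{sss} applies to all of them over $\F_2$.

\subsection{Perfect Linear Index Codes}
\begin{theorem}\label{index}
Let $\D$ have rank $k$ and ground set $\set{r}$. From a representation of $n\D$
over $\F_q$, a perfect linear solution of $\mathcal I_{\D}$ over $\F_q$ is
computed deterministically in time polynomial in $n,k,r,p$ and $\log q$. Its
dimension is $nt$, where $t=O((nk)^{13}\log(2nkr))$.
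\end{theorem}
\begin{IEEEproof}
Apply Theorem \ref{rep} to $n\D$, with $n$ elements of $\pi^{-1}(i)$ for each
message $y_i^j$. Let $G_i^j$ be the $nkt\times nt$ matrix formed by the
matrices of these $n$ elements. Consider a set $H$ of $y$-messages with count
vector $u$, and let $G_H$ be the concatenation of its matrices. By \eqref{ups},
$\rk G_H=nt\,\phi(u)$, where
\[
\phi(u)=\min_X\big(\rho(X)+|u(\set{r}\setminus X)|\big).
\]
We have $\phi(u)=|u|$ if $u\in\D$, and $\phi(u)\le|u|-1$ otherwise.

Regard the messages as row vectors and put $x=[x_1\,\cdots\,x_k]$. As in
\cite{RoSpGe,MuRa}, broadcast $y_i^j+xG_i^j$ for all $i$ and $j$. The length is
$nt\sum_i\rho(\{i\})$. A receiver in $R_3$ knows $x$ and subtracts $xG_i^j$.

A receiver knowing a set $H$ of $y$-messages obtains $xG_H$. For a receiver in
$R_1$, the matrix $G_H$ has rank $ntk$, so $x$ is recovered.

Finally, consider $(y_i^j,H\setminus\{y_i^j\})\in R_2$, and let $c$ be the
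count vector of $H$. Then $c\notin\D$, and $c-\epsilon_i\in\D$ by minimality.
Hence $\phi(c)\le|c|-1=\phi(c-\epsilon_i)$. The columns of $G_i^j$ therefore
lie in the span of $G_{H\setminus\{y_i^j\}}$. The receiver computes $xG_i^j$,
and then $y_i^j$.
\end{IEEEproof}

\begin{example}
Over $\F_2$, let $V_1=\langle\epsilon_1,\epsilon_2\rangle$,
$V_2=\langle\epsilon_3,\epsilon_1+\epsilon_2+\epsilon_3\rangle$ and
$V_3=\langle\epsilon_3\rangle$. The problem $\mathcal I_{\D}$ has no scalar
perfect linear solution over $\F_2$ \cite[Lemma 6]{MuRa}. The solution of
Theorem \ref{index} is
\[
[y_1^1\ y_1^2\ y_2^1\ y_2^2\ y_3^1]+x
\left[\begin{smallmatrix}
T_1&T_3&T_6&T_8&0\\
T_2&T_4&T_6&T_8&0\\
0&0&T_5+T_6&T_7+T_8&T_9
\end{smallmatrix}\right],
\]
where $T_1,\dots,T_9$ are matrices from Theorem \ref{main} with distinct
indices. No receiver is examined in choosing them.
\end{example}

\section{Network Codes which do not Depend on the Topology}
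Suppose that a network has at most $\ell$ edges, including the input edges, and
that these carry distinct identifiers of $\beta$ bits. Apply
Theorem \ref{main} with $s=2\ell$, $m=\ell^2$ and strings of $2\beta$ bits. For
$d\to e$, use the local encoding matrix $T(d,e)$ indexed by the two
identifiers. Apart from $\F_q$, $\ell$ and $\beta$, a vertex needs to know only
the identifiers of its own edges.

\begin{theorem}\label{net}
This code has dimension $t=O(\ell^{13}(\beta+\log\ell))$, and each local
encoding matrix is computed deterministically in time polynomial in
$\ell,\beta,p$ and $\log q$. In every acyclic network with at most $\ell$ edges
and distinct identifiers, every set $Y$ of edges has rank exactly $t\mu(Y)$.
\end{theorem}
\begin{IEEEproof}
For a code of any dimension $n$, consider the equations \eqref{local} together
with the equations $x_e=0$, $e\in Y$. The matrix of this system is
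\[
A_0\otimes I_n+\sum_{d\to e}A_{d,e}\otimes B_{d,e}.
\]
The list $\mathbf A$ depends only on the network and on $Y$. Its matrices have
at most $2\ell$ rows and $|\mathcal E|\le\ell$ columns. A solution is
determined by its messages, so the nullity is $n|\mathcal S|$ minus the rank of
$Y$. The system therefore has rank $n|\mathcal E\setminus\mathcal S|$ plus the
rank of $Y$.

Take $n=1$, and route one message along each of $\mu(Y)$ edge-disjoint paths.
Then $Y$ has rank at least $\mu(Y)$, and Lemma \ref{basic} gives
$\nu(\mathbf A)\ge|\mathcal E\setminus\mathcal S|+\mu(Y)$. By
Theorem \ref{main}, the rank of $Y$ for the matrices $T(d,e)$ is at least
$t\mu(Y)$. The max-flow bound gives equality.
\end{IEEEproof}

In the language of \cite{MuRa}, the global encoding matrices represent the
discrete polymatroid with rank function $t\mu$. A vertex can recover all the
messages whenever the max-flow bound permits it. Deleting failed links gives
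another network covered by the theorem, so the same code works under every
failure pattern. As with random coding, a decoder has to know or learn its
transfer matrix.

\section{Discussion}
We have shown that the choice of generic coefficients in several linear coding
problems can be made deterministically, in polynomial time for a fixed
characteristic, with no loss of rate and no probability of error. In
particular, the passage from a represented discrete polymatroid to a perfect
index code or an ideal secret sharing scheme is constructive.

The results have three limitations. The codes are vector linear, and we do not
obtain a scalar representation of $\M(\D,\pi)$ in deterministic polynomial
time. The dimension is far too large for practice, and over $\F_2$ there is a
wide gap between the exponent $13$ of Theorem \ref{rep} and the exponent $1/2$
of Theorem \ref{lower}. Finally, a representation of $\D$ has to be given. The
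method makes ranks as large as possible, and does not find the special
dependencies which a general non-multicast network may require.

\appendices
\section{Proofs of Theorems \ref{main} and \ref{list}}
We first construct matrices of order $N$ whose rank falls short of $N\nu$ by
less than $N$. We then deform them so that the rank is a multiple of $N$.

Let $N>2(M+1)s^2$, and let $K$ be a field containing an element $\gamma$ of
order at least $(M+1)N$. Define the disjoint sets
\[
\Gamma_i=\{\gamma^{iN+l}:0\le l<N\},\qquad 0\le i\le M.
\]
Let $\Gamma$ be their union and $P(x)=\prod_{\alpha\in\Gamma}(x-\alpha)$. For
$i\in\set{M}$, let $H_i$ be the $N\times N$ matrix with entries
\begin{equation}\label{hankel}
H_i[j,l]=\sum_{\alpha\in\Gamma_i}\frac{\alpha^{j+l}}{P'(\alpha)},
\qquad 0\le j,l<N.
\end{equation}

\begin{lemma}[\cite{GuKo}]\label{wr}
Let $f_1,\dots,f_e$ be a basis of a space of polynomials whose degrees are less
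than the order of $\gamma$. Then
$\Omega(x)=\det[f_l(\gamma^{j-1}x)]_{j,l\in\set{e}}$ is non-zero. A change of
basis multiplies $\Omega$ by a non-zero constant.
\end{lemma}
\begin{IEEEproof}
The second claim is immediate. For the first, take a monic basis with distinct
degrees $d_l$. The coefficient of $x^{\sum_ld_l}$ in $\Omega$ is the
Vandermonde determinant of the distinct elements $\gamma^{d_l}$.
\end{IEEEproof}

\begin{lemma}\label{approx}
Let $\mathbf A=(A_1,\dots,A_M)$ be $s_1\times s_2$ matrices over $K$, with
$s_1,s_2\le s$. Then
\[
\rk\sum_{i=1}^MA_i\otimes H_i\ \ge\ N\nu(\mathbf A)-2(M+1)s^2 .
\]
In particular, this rank exceeds $N(\nu(\mathbf A)-1)$.
\end{lemma}
\begin{IEEEproof}
Take $W$ as in Lemma \ref{basic}, and put $g=(M+1)s$. It suffices to show that
the kernel of $\sum_iA_i\otimes H_i$ on $W\otimes K^N$ has dimension at most
$2sg$. Suppose that its dimension is larger.

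\emph{Step 1: Interpolation.}
Identify $W\otimes K^N$ with the polynomials $v(x)$ of degree less than $N$
with coefficients in $W$. Within this proof, put $A_0=0$. For each $v$, let
$w(x)$ be the polynomial of degree less than $(M+1)N$, with coefficients in
$K^{s_1}$, such that
\begin{equation}\label{interp}
w(\alpha)=A_iv(\alpha),\qquad\alpha\in\Gamma_i,\quad 0\le i\le M.
\end{equation}
It depends linearly on $v$. Partial fractions give
\[
\frac{w(x)}{P(x)}=\sum_{j\ge0}x^{-j-1}
\sum_{\alpha\in\Gamma}\frac{\alpha^jw(\alpha)}{P'(\alpha)}.
\]
By \eqref{hankel} and \eqref{interp}, the inner sum for $j<N$ is the $j$-th
component of $(\sum_iA_i\otimes H_i)v$. If $v$ is in the kernel, these sums
vanish, and so $\deg w<MN$.

On the kernel, require that the coefficients of $v$ in degrees
$N-g,\dots,N-1$ and those of $w$ in degrees $MN-g,\dots,MN-1$ vanish. These are
at most $2sg$ linear conditions. Hence there is $v\ne0$ with
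\begin{equation}\label{deg}
\deg v<N-g,\qquad\deg w<MN-g.
\end{equation}

\emph{Step 2: A dimension count.}
Let $S\subseteq W\oplus K^{s_1}$ be the span of the coefficients of the
polynomial $(v,w)$. Let $U$ be the projection of $S$ to $W$, and let
$U'=\{b:(0,b)\in S\}$. Write $u=\dim U$, $u'=\dim U'$ and $e=\dim S=u+u'$. Then
$1\le e\le2s\le N$. For $0\le i\le M$, put
\[
C_i=\{b-A_ia:(a,b)\in S\},\qquad c_i=\dim C_i.
\]
Every $C_i$ contains $U'$. Also $A_iU\subseteq C_0+C_i$, because $A_0=0$. By
the choice of $W$,
\[
u\le\dim\mathbf AU\le\dim\sum_{i=0}^MC_i\le u'+\sum_{i=0}^M(c_i-u').
\]
With $\kappa=u+Mu'$, we thus have
\begin{equation}\label{count}
\sum_{i=0}^Mc_i\ge\kappa,\qquad\kappa\le(M+1)s=g.
\end{equation}

\emph{Step 3: Zeros of the Wronskian.}
Let $F$ be the span of the coordinate polynomials of $v$ and $w$. It has
dimension $e$. Let $\Omega\ne0$ be its determinant from Lemma \ref{wr}. The
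coordinates of $v$ span a subspace of $F$ of dimension $u$. Extending a basis
of this subspace to a basis of $F$ and using \eqref{deg}, we get
\begin{align*}
\deg\Omega&\le u(N-g-1)+u'(MN-g-1)\\
&=N\kappa-e(g+1).
\end{align*}
The coordinates of $w-A_iv$ span a subspace of $F$ of dimension $c_i$, whose
members vanish on $\Gamma_i$ by \eqref{interp}. Compute $\Omega$ in a basis
extending a basis of this subspace. At each point $x=\gamma^{iN+l}$ with
$0\le l\le N-e$, there are then $c_i$ columns which vanish. So $\Omega$ has a
zero of multiplicity at least $c_i$ there. These points are distinct for all
$i$ and $l$, and \eqref{count} gives
\[
(N-e+1)\kappa\le\deg\Omega\le N\kappa-e(g+1).
\]
Thus $e(g+1)\le(e-1)\kappa\le(e-1)g$, a contradiction.
\end{IEEEproof}

\begin{lemma}\label{div}
Let $\Lambda$ be a polynomial ring over a field and $\Lambda_0$ a subring. Let
$\mathcal A$ be a ring of $N\times N$ matrices over $\Lambda$ which contains
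$\Lambda_0I_N$ and is finitely generated as a $\Lambda_0$-module. Suppose that
every non-zero element of $\mathcal A$ has non-zero determinant. Then every
block matrix with blocks in $\mathcal A$ has rank divisible by $N$, over the
fraction field of $\Lambda$.
\end{lemma}
\begin{IEEEproof}
The matrices $f^{-1}B$, with $0\ne f\in\Lambda_0$ and $B\in\mathcal A$, form a
finite-dimensional algebra over the fraction field of $\Lambda_0$. It has no
zero divisors, so it is a division ring. Gaussian elimination over this ring
uses invertible block operations and leaves
$\operatorname{diag}(I_N,\dots,I_N,0)$.
\end{IEEEproof}

\subsection*{Proof of Theorem \ref{main}}
Put $M=m+1$ and $N=2(M+1)s^2+1$. Let $K=\F_{q^d}$, where $d$ is least with
$q^d\ge2^\beta$ and $q^d>(M+1)N$. Choose $\gamma\in K$ of order at least
$(M+1)N$, and form the matrices \eqref{hankel}.

\emph{Step 1: Deformation.}
Let $L$ be the extension of $K$ of degree $N$, and let
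$\sigma(x)=x^{|K|}$. A basis of $L$ over $K$ identifies the $N\times N$
matrices over $K$ with the $K$-linear maps of $L$. The maps
$1,\sigma,\dots,\sigma^{N-1}$ are linearly independent over $L$. By counting
dimensions, there are unique $c_{ij}\in L$ with
$H_i=\sum_{j<N}c_{ij}\sigma^j$. For a scalar indeterminate $z$, define
\[
H_i(z)=\sum_{j=0}^{N-1}z^j\,c_{ij}\sigma^j .
\]
This is an $N\times N$ matrix over $K[z]$, and $H_i(1)=H_i$.

Let $\mathcal A$ consist of all finite sums $\sum_{j\ge0}z^jc_j\sigma^j$ with
$c_j\in L$. It is a ring, because
$c\sigma^jc'\sigma^{j'}=c\,\sigma^j(c')\,\sigma^{j+j'}$. Since $\sigma^N=1$, it
contains $K[z^N]I_N$ and is a finitely generated $K[z^N]$-module. In a non-zero
element, the coefficient of the highest power of $z$ is an invertible matrix
$c_j\sigma^j$. Its determinant is therefore non-zero, and Lemma \ref{div}
applies.

Let $\mathbf A=(A_1,\dots,A_M)$ be any list over $K$ with at most $s$ rows and
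columns, and write $\nu=\nu(\mathbf A)$. The blocks of
$\Phi(z)=\sum_iA_i\otimes H_i(z)$ belong to $\mathcal A$. So the rank of
$\Phi(z)$ over $K(z)$ is a multiple of $N$. It is at least $\rk\Phi(1)$, which
exceeds $N(\nu-1)$ by Lemma \ref{approx}. It is thus at least $N\nu$.

\emph{Step 2: Specialization.}
Some minor of $\Phi(z)$ of order $N\nu$ is a non-zero polynomial over $K$. Its
degree is at most $N\nu(N-1)<sN^2$. Let $K'=K(\theta)$ have degree $sN^2$ over
$K$. Then $\theta$ is not a root of this minor, whatever the list $\mathbf A$.
With $P_i=H_i(\theta)$, and with Lemma \ref{basic} for the upper bound, we get
\begin{equation}\label{exact}
\rk\sum_{i=1}^MA_i\otimes P_i=N\nu(\mathbf A).
\end{equation}

\emph{Step 3: The constant term and the identifiers.}
Applying \eqref{exact} to the list $(0,\dots,0,1)$ of $1\times1$ matrices shows
that $P_M$ is invertible. Fix an injection $\lambda:\{0,1\}^\beta\to K$, for
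instance by reading the base-$p$ digits of a string as coordinates over $\F_p$.
Define
\[
\widetilde T(\iota)=P_M^{-1}\sum_{i=1}^m\lambda(\iota)^{i-1}P_i .
\]
Let $\iota_1,\dots,\iota_h$ and $\mathbf A=(A_0,\dots,A_h)$ be as in the
theorem. Put $A'_M=A_0$, and $A'_i=\sum_{j=1}^h\lambda(\iota_j)^{i-1}A_j$ for
$i\le m$. Then
\[
A_0\otimes I_N+\sum_{j=1}^hA_j\otimes\widetilde T(\iota_j)
=(I\otimes P_M^{-1})\sum_{i=1}^MA'_i\otimes P_i .
\]
The $m\times h$ Vandermonde matrix $[\lambda(\iota_j)^{i-1}]$ has rank $h$, so
$\mathbf A'$ and $\mathbf A$ have the same span over $K$. By \eqref{exact} and
Lemma \ref{basic}, the displayed matrix has rank $N\nu(\mathbf A)$ over $K'$.

\emph{Step 4: Returning to $\F_q$.}
Obtain $T(\iota)$ from $\widetilde T(\iota)$ by replacing each entry with the
matrix of multiplication by that entry on $K'$, in a fixed basis over $\F_q$.
This operation multiplies ranks by $[K':\F_q]=dsN^2$. It takes the entries of
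the $A_j$, which lie in $\F_q$, to scalar matrices. The rank formula follows,
with
\[
t=dsN^3=O\big(m^3s^7(\beta+\log(ms))\big).
\]

It remains to check the running time. The fields $K$, $L$ and $K'$ have
polynomial degree over $\F_q$. Shoup's algorithm \cite{Sh} constructs them
deterministically, in time polynomial in their degrees, $p$ and $\log q$. The
field $K$ contains an element of order at least $(M+1)N$, and fewer than
$(M+1)^2N^2$ of its elements have smaller order. So $\gamma$ is found by trial.
All the other steps are arithmetic and linear algebra in polynomial dimension.
\hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{list}}
Let $X=\operatorname{diag}(1,\zeta,\dots,\zeta^{N-1})$, and let $Z$ be the
cyclic shift with $XZ=\zeta ZX$. The matrices $X^aZ^b$, $0\le a,b<N$, form a
basis of the $N\times N$ matrices. Write $H_i=\sum_{a,b}c_{iab}X^aZ^b$, and put
\[
H_i(y,z)=\sum_{0\le a,b<N}c_{iab}\,y^az^bX^aZ^b .
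\]
Let $\mathcal A$ be the $K$-span of all $y^az^bX^aZ^b$ with $a,b\ge0$. It is a
ring, finitely generated as a module over $K[y^N,z^N]$. In a non-zero element,
the lexicographically largest monomial has an invertible coefficient, so the
determinant is non-zero. By Lemmas \ref{approx} and \ref{div}, as in Step 1
above, $\sum_iA_i\otimes H_i(y,z)$ has a non-zero minor of order
$N\nu(\mathbf A)$. Its degree in each variable is less than $sN^2$, so it is
non-zero at some point of $\Theta^2$. Together with Lemma \ref{basic}, this
shows that the tuples $(H_1(y,z),\dots,H_M(y,z))$, $(y,z)\in\Theta^2$, have the
required property.
\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Li} S.-Y. R. Li, R. W. Yeung and N. Cai, ``Linear network coding,''
\emph{IEEE Trans. Inf. Theory}, vol. 49, 2003.
\bibitem{KoMe} R. Koetter and M. M\'edard, ``An algebraic approach to network
coding,'' \emph{IEEE/ACM Trans. Netw.}, vol. 11, 2003.
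\bibitem{Ho} T. Ho, M. M\'edard, R. Koetter, D. R. Karger, M. Effros, J. Shi
and B. Leong, ``A random linear network coding approach to multicast,''
\emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{Ja} S. Jaggi, P. Sanders, P. A. Chou, M. Effros, S. Egner, K. Jain and
L. Tolhuizen, ``Polynomial time algorithms for multicast network code
construction,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{HaKaMu} N. J. A. Harvey, D. R. Karger and K. Murota, ``Deterministic
network coding by matrix completion,'' in \emph{Proc. SODA}, 2005.
\bibitem{HoJa} T. Ho, S. Jaggi, S. Vyetrenko and L. Xia, ``Universal and robust
distributed network codes,'' in \emph{Proc. IEEE INFOCOM}, 2011.
\bibitem{MuRa} V. T. Muralidharan and B. S. Rajan, ``Linear network coding,
linear index coding and representable discrete polymatroids,''
arXiv:1306.1157.
\bibitem{FaMaPa} O. Farr\`as, J. Mart\'i-Farr\'e and C. Padr\'o, ``Ideal
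multipartite secret sharing schemes,'' \emph{J. Cryptology}, vol. 25, 2012.
\bibitem{ChTaLi} Q. Chen, C. Tang and Z. Lin, ``Efficient explicit
constructions of multipartite secret sharing schemes,'' in \emph{Proc.
ASIACRYPT}, 2019.
\bibitem{CGGRT} A. Chatterjee, S. Ghosh, R. Gurjar, R. Raj and T. Thierauf,
``Bipartite matching is in NC,'' preprint, 2026.
\bibitem{GuKo} V. Guruswami and S. Kopparty, ``Explicit subspace designs,''
\emph{Combinatorica}, vol. 36, 2016.
\bibitem{KoKu} T. Koana and S. Kumabe, ``A deterministic polynomial kernel for
odd cycle transversal,'' arXiv:2609.29141.
\bibitem{GGOW} A. Garg, L. Gurvits, R. Oliveira and A. Wigderson, ``Operator
scaling: theory and applications,'' \emph{Found. Comput. Math.}, vol. 20, 2020.
\bibitem{IQS} G. Ivanyos, Y. Qiao and K. V. Subrahmanyam, ``Non-commutative
Edmonds' problem and matrix semi-invariants,'' \emph{Comput. Complexity},
vol. 26, 2017.
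\bibitem{ACM} V. Arvind, A. Chatterjee and P. Mukhopadhyay, ``Black-box
identity testing of noncommutative rational formulas in deterministic
quasipolynomial time,'' in \emph{Proc. STOC}, 2024.
\bibitem{OAI} OpenAI, ``One rational matrix hitting point for noncommutative
formulas,'' preprint, \url{github.com/openai/math}, 2026.
\bibitem{Ox} J. Oxley, \emph{Matroid Theory}, 2nd ed. Oxford University Press,
2011.
\bibitem{FoRe} M. Fortin and C. Reutenauer, ``Commutative/noncommutative rank
of linear matrices and subspaces of matrices of low rank,'' \emph{S\'em.
Lothar. Combin.}, vol. 52, 2004.
\bibitem{RoSpGe} S. El Rouayheb, A. Sprintson and C. Georghiades, ``On the
index coding problem and its relation to network coding and matroid theory,''
\emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{FaPa} O. Farr\`as and C. Padr\'o, ``Ideal hierarchical secret sharing
schemes,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
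\bibitem{Sh} V. Shoup, ``New algorithms for finding irreducible polynomials
over finite fields,'' \emph{Math. Comp.}, vol. 54, 1990.
\end{thebibliography}
\end{document}
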